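# THE CRITICAL DESCENT PARAMETER OF THE PROXIMAL CHEBYSHEV CENTER CUTTING PLANE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Lv, Guo, Gao and Zhao [J. Ind. Manag. Optim., 14 (2018)] gave an $O(1/\varepsilon^3)$ iteration bound for the proximal Chebyshev center cutting plane algorithm with a fixed descent parameter $\kappa\in(0,1)$. We determine how far this bound and this range of $\kappa$ can be improved. We consider Lipschitz convex functions that have a minimizer, in unrestricted dimension. The proximity parameters stay in a fixed interval, and accuracy is measured at the best trial point. For $1/2\le\kappa\le1$, the worst-case number of iterations is
$$\Theta\Big(\frac{1}{\varepsilon^3(1-\kappa+\varepsilon^2)}\Big)$$
uniformly in $\kappa$. This holds for every deterministic way of making the parameter updates and cut deletions that the algorithm permits. In particular, at $\kappa=1$, where the classical proximal bundle method can fail, the best value still converges, with exact complexity $\Theta(1/\varepsilon^5)$. For every $\kappa>1$ convergence can fail.

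*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 65K05, 90C60.

*Key words and phrases.* Nonsmooth optimization, Chebyshev center, proximal bundle method, descent test, lower bound.

## 1. Introduction

Cutting plane methods are a standard tool for nonsmooth problems in which only function values and subgradients are available. We study the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$
where $f$ is convex and $L$-Lipschitz, and some minimizer $x^*$ lies within distance $R$ of the initial point. We write $f^*=f(x^*)$ and call $x$ an $\varepsilon$-solution if $f(x)-f^*<\varepsilon$. An oracle returns the value and one subgradient at each point. Its choice of subgradient is part of the problem instance.

Elzinga and Moore [3] proposed querying the center of the largest ball inside a localization set. Ouorou [10] stabilized this choice by a proximal term, obtaining the proximal Chebyshev center cutting plane algorithm (pc³pa). As in a proximal bundle method, the center moves only when a descent test with parameter $\kappa$ is passed. Shen, Lv, Guo, Gao and Zhao [11] adapted Kiwiel's analysis [4] to pc³pa and gave an $O(1/\varepsilon^3)$ bound for $0<\kappa<1$. Their null step estimate carries the factor $(1-\kappa)^{-2}$.

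For the classical proximal bundle method, Kiwiel's estimate was developed further in [1, 2]. Liao and Zheng [6] recently reduced the factor $(1-\kappa)^{-2}$ in its leading term to $(1-\kappa)^{-1}$. The optimal order $1/\varepsilon^2$ for general first-order methods [8, 9] can be reached by tuning the proximity parameter to $\varepsilon$ [1] or by changing the test [5, 6]. The bounds for the usual test all become infinite at $\kappa=1$. For the classical method this is unavoidable, as Example 2 below shows.

In this paper we show that pc³pa behaves differently. Let the proximity parameters lie in $[\mu_{\min},\mu_{\max}]$, and assume $1/2\le\kappa\le1$, $L\ge1$, $\mu_{\min}R\ge1$ and $\varepsilon\le R/4$. We prove that the number of oracle calls needed to produce an $\varepsilon$-solution among the trial points is, in the worst case over all dimensions,
$$\Theta\left(\frac{\mu_{\min}R^4}{\varepsilon^3\,(1-\kappa+\varepsilon^2/R^2)}\right).\tag{2}$$
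The constants depend only on $L$ and $\mu_{\max}/\mu_{\min}$. The lower bound holds for each deterministic implementation, including those that keep every cut.

Thus the exponent is $3$ for fixed $\kappa<1$ and $5$ at $\kappa=1$. For $\kappa>1$ we determine, asymptotically in $R$, the error that can persist forever. To our knowledge, the range $\kappa\ge1$ has not been analyzed before.

The main work is the lower bound near $\kappa=1$. Our starting point is the resisting oracle for a maximum of coordinates [8], [9, Section 3.2]. Adding a linear term to that function gives the exponent $3$. To obtain more, we exploit the fact that pc³pa scales each cut according to its slope. The oracle alternates between long series of nearly flat cuts and series of steep cuts. The steep cuts force the preceding flat cuts to be inactive at all later descent steps, so the calls spent on the flat cuts are wasted.

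Section 2 states the algorithm. Section 3 proves the upper bound and treats $\kappa>1$. Section 4 constructs the worst-case functions and proves (2). Section 5 contains conclusions. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean.

## 2. Proximal Chebyshev center cutting plane algorithm

For a trial point $z^i$ with subgradient $g^i$, put
$$\ell_i(x)=f(z^i)+\langle g^i,x-z^i\rangle,\qquad \gamma_i=\frac1{1+\sqrt{1+\|g^i\|^2}},\qquad a^i=\gamma_ig^i.\tag{3}$$
Squaring $\gamma_i^{-1}-1=\sqrt{1+\|g^i\|^2}$ gives an identity that we will rely on:
$$2\gamma_i=1-\|a^i\|^2.\tag{4}$$

Given a center $x^k$ and an index set $I^k$, the model is
$$\psi_k(x)=\max_{i\in I^k}\gamma_i\big(\ell_i(x)-f(x^k)\big).\tag{5}$$
The next trial point, the radius $\sigma_k$ and the optimality measure $w_k$ of [11] are
$$\begin{gathered}z^{k+1}=\arg\min_x\Big\{\psi_k(x)+\frac{\mu_k}2\|x-x^k\|^2\Big\},\\ \sigma_k=-\psi_k(z^{k+1}),\qquad w_k=\sigma_k-\frac{\mu_k}2\|z^{k+1}-x^k\|^2.\end{gathered}\tag{6}$$

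By the optimality conditions there are multipliers $\lambda_i^k\ge0$, $i\in I^k$, with sum one, such that
$$z^{k+1}=x^k-\frac{g_a^k}{\mu_k},\qquad g_a^k=\sum_i\lambda_i^ka^i,\qquad \gamma_i\big(\ell_i(z^{k+1})-f(x^k)\big)\le-\sigma_k.\tag{7}$$
We call $i$ *active* at iteration $k$ if $\lambda_i^k>0$. The inequality in (7) is an equality for active $i$.

The aggregate cut is
$$A_k(x)=\sum_i\lambda_i^k\gamma_i\big(\ell_i(x)-f(x^k)\big)=-\sigma_k+\langle g_a^k,x-z^{k+1}\rangle.\tag{8}$$
With $\alpha_k=-A_k(x^k)\ge0$, we have $\sigma_k=\alpha_k+\|g_a^k\|^2/\mu_k$ and $w_k=\alpha_k+\|g_a^k\|^2/(2\mu_k)$. Hence
$$0\le w_k\le\sigma_k\le2w_k,\qquad \|g_a^k\|^2\le\mu_k\sigma_k,\qquad\|g_a^k\|<1.\tag{9}$$

**Algorithm pc³pa** ([10, 11]).

**Step 0:** Fix $\kappa>0$ and $0<\mu_{\min}\le\mu_1\le\mu_{\max}$. Call the oracle at $z^1$. Put $x^1=z^1$, $I^1=\{1\}$ and $k=1$.

**Step 1:** Stop if $g^k=0$, since $z^k$ is then optimal.

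**Step 2:** Compute $z^{k+1}$, $\sigma_k$ and $\lambda^k$ from (6) and (7).

**Step 3:** Call the oracle at $z^{k+1}$. If $f(z^{k+1})\le f(x^k)-2\kappa\sigma_k$, put $x^{k+1}=z^{k+1}$ (descent step). Otherwise put $x^{k+1}=x^k$ (null step).

**Step 4:** After a descent step keep $\mu_{k+1}=\mu_k$. After a null step pick $\mu_{k+1}\in[\mu_k,\mu_{\max}]$.

**Step 5:** Pick $I^{k+1}\subset I^k\cup\{k+1\}$ containing $k+1$ and all active indices. Replace $k$ by $k+1$ and return to Step 1.

An *implementation* is a deterministic rule that makes the choices of $\mu_k$ and $I^k$ from the information obtained so far.

**Remark 1.** Unlike [11], we allow $\kappa\ge1$. We also make explicit that a deleted cut is not recalled; this is used only in Section 4.

The value $\kappa=1$ has a geometric meaning. The ball with center $(z^{k+1},f(x^k)-\sigma_k)$ and radius $\sigma_k$ lies in the localization set $\{(x,v):\ell_i(x)\le v\le f(x^k),\ i\in I^k\}$. For $\kappa=1$, Step 3 asks whether the lowest point of this ball belongs to the epigraph of $f$.

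**Remark 2.** Replace $f(x)$ by $\mu_{\min}f(x/\mu_{\min})$ and $\mu_k$ by $\mu_k/\mu_{\min}$. This multiplies all points, values and radii by $\mu_{\min}$, and leaves the subgradients and the outcomes of Step 3 unchanged. Unless stated otherwise, we therefore assume
$$\mu_{\min}=1,\qquad\mu_{\max}=\varrho\ge1.$$
The general case follows on replacing $R$ and $\varepsilon$ by $\mu_{\min}R$ and $\mu_{\min}\varepsilon$.

## 3. Convergence analysis

The progress of a null step is governed by the number
$$\eta_k:=1-2\kappa\gamma_{k+1}=1-\kappa+\kappa\|a^{k+1}\|^2,$$
where the second equality is (4).

Our first lemma uses only the convexity of $f$. Part (a) is the two-cut argument of [4] and [11, Lemma 3.3]. Part (b), and its use below to sum logarithms, have counterparts for the classical method in [7, Section 4].

**Lemma 3.1.** *Let $\kappa>0$.*

*(a) After a null step, for every $\beta\in[0,1]$,*
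$$w_{k+1}\le w_k-\beta\eta_k\sigma_k+\frac{\beta^2}{2\mu_k}\|a^{k+1}-g_a^k\|^2.\tag{10}$$
*In particular, $w_{k+1}\le w_k$.*

*(b) After a descent step, $w_{k+1}\le3w_k$.*

**Proof.** (a) Write $d=x-z^{k+1}$. By (7) and (8),
$$A_k(x)+\frac{\mu_k}2\|x-x^k\|^2=-w_k+\frac{\mu_k}2\|d\|^2.$$
Since the descent test failed,
$$\gamma_{k+1}\big(\ell_{k+1}(x)-f(x^k)\big)-A_k(x)\ge\eta_k\sigma_k+\langle a^{k+1}-g_a^k,d\rangle.$$
By Step 5, $\psi_{k+1}$ dominates both $A_k$ and the new scaled cut. As $\mu_{k+1}\ge\mu_k$, it follows that
$$-w_{k+1}\ge-w_k+\beta\eta_k\sigma_k+\min_d\Big\{\beta\langle a^{k+1}-g_a^k,d\rangle+\frac{\mu_k}2\|d\|^2\Big\}.$$
This is (10).

(b) The active cuts are kept and $f(x^{k+1})\le f(x^k)$, so $\psi_{k+1}\ge A_k$. Therefore
$$-w_{k+1}\ge\min_x\Big\{A_k(x)+\frac{\mu_k}2\|x-z^{k+1}\|^2\Big\}=-\sigma_k-\frac{\|g_a^k\|^2}{2\mu_k}\ge-3w_k.\qquad\square$$

When $\eta_k$ is small, the new cut is nearly flat, and this also reduces the quadratic term in (10). The next lemma takes advantage of this.

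**Lemma 3.2.** *Let $0<\kappa\le1$. If iteration $k$ is a null step, $0<\eta\le\eta_k$ and $w_{k+1}>0$, then*
$$1\le\frac4\eta\Big(\frac1{w_{k+1}}-\frac1{w_k}\Big)+\frac8{\eta^2}\ln\frac{w_k}{w_{k+1}}.\tag{11}$$

**Proof.** We have $\|a^{k+1}\|^2\le\eta_k\le1$. By (9), $\|a^{k+1}-g_a^k\|^2\le2\eta_k+4\mu_kw_k$. Use (10) with $\sigma_k\ge w_k$ and
$$\beta=\frac{\mu_k\eta_kw_k}{2(\eta_k+2\mu_kw_k)}\le\frac14.$$
Since $\mu_k\ge1$, this gives
$$w_k-w_{k+1}\ge\frac{\mu_k\eta_k^2w_k^2}{4(\eta_k+2\mu_kw_k)}\ge\Big(\frac4{\eta w_k^2}+\frac8{\eta^2w_k}\Big)^{-1}.$$
Finally, $(w_k-w_{k+1})/w_k^2\le1/w_{k+1}-1/w_k$ and $(w_k-w_{k+1})/w_k\le\ln(w_k/w_{k+1})$. $\square$

We now use the assumptions on (1). Put
$$\Delta_k=f(x^k)-f^*,\qquad\Gamma=1+\sqrt{1+L^2},\qquad D=R+1+\frac L{2\kappa}.\tag{12}$$

**Lemma 3.3.** *For every $\kappa>0$, all trial points lie within distance $D$ of $x^*$, and*
$$w_k\ge\frac{\Delta_k^2}{2\varrho\Gamma^2D^2}.\tag{13}$$

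**Proof.** Since $A_k(x^*)\le0$, we have $\langle g_a^k,x^*-x^k\rangle\le\alpha_k$. At a descent step, (7) therefore yields
$$\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2\le\frac{2w_k}{\mu_k}\le2\sigma_k\le\frac{\Delta_k-\Delta_{k+1}}\kappa.$$
Summing and using $\Delta_1\le LR$ gives $\|x^k-x^*\|\le R+L/(2\kappa)$. The first claim follows because $\|z^{k+1}-x^k\|\le1$.

For $\beta\in[0,1]$, convexity and $\gamma_i\ge1/\Gamma$ give $\psi_k(x^k+\beta(x^*-x^k))\le-\beta\Delta_k/\Gamma$. Hence $w_k\ge\beta\Delta_k/\Gamma-\varrho\beta^2D^2/2$. Take $\beta=\Delta_k/(\varrho\Gamma D^2)$, which is at most one. $\square$

**Remark 3.** The corresponding inequality [11, (26)] has the factor $2$ in place of $\Gamma$. Some dependence on $L$ is necessary. For $f(x)=L|x|$ and $x^1=\mu_1=1$ we have $w_1<1/2$, and that inequality would force $L<3$. This is why we have proved the estimates that we need.

We can now prove the upper bound.

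**Theorem 3.4.** *Let $0<\kappa\le1$, $\varepsilon>0$ and $\delta=\varepsilon/(\Gamma D)$.*

*(a) If none of $z^1,\dots,z^K$ is an $\varepsilon$-solution, then*
$$K\le\frac{25\varrho^2\Gamma^4D^4}{\kappa\,\eta\,\varepsilon^3},\qquad\eta=1-\kappa+\kappa\delta^2.\tag{14}$$

*(b) If $\delta^2\le1-\kappa$, the algorithm reaches Step 2 of iteration $K$, and $x^K$ is not an $\varepsilon$-solution, then the same bound holds with $\eta=1-\kappa$.*

**Proof.** In both cases $\Delta_k\ge\varepsilon$ for $k\le K$. Thus $\delta\le1$, $\delta^2\le\eta\le1$, and $w_k\ge\delta^2/(2\varrho)$ by (13).

Moreover, $\eta_k\ge\eta$ for $k<K$. This is immediate in case (b). In case (a), $\varepsilon\le f(z^{k+1})-f^*\le D\|g^{k+1}\|$, so $\|a^{k+1}\|\ge\delta$.

Put $E=\varrho\Gamma^2D^2$ and $N=E/(\kappa\varepsilon)$, and note that $N\ge\varrho/\delta$. Let $S$ be the number of descent steps among iterations $1,\dots,K-1$. At each of them, (13) gives $\Delta_{k+1}\le\Delta_k-\kappa\Delta_k^2/E$, so $1/\Delta_k$ increases by at least $\kappa/E$. Since $\Delta_1\le E$, we obtain $S+1\le N$.

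Now sum (11) over the null steps. They form at most $S+1$ runs of consecutive iterations. On each run, the differences $1/w_{k+1}-1/w_k$ add up to at most $2\varrho/\delta^2$. For the logarithms, Lemma 3.1(b) and $w_1\le1/2$ give
$$\sum_{\text{null}}\ln\frac{w_k}{w_{k+1}}\le\ln\frac{w_1}{w_K}+S\ln3\le2\ln N+N\ln3\le2N.$$
Consequently,
$$K\le N+\frac{8\varrho N}{\eta\delta^2}+\frac{16N}{\eta^2}\le\frac{25\varrho N}{\eta\delta^2},$$
which is (14). $\square$

At $\kappa=1$, part (a) is an $O(1/\varepsilon^5)$ bound. The next two examples show that this conclusion requires both the best trial point and the Chebyshev scaling.

**Example 1.** *At $\kappa=1$ the centers need not converge to a minimizer.* Let
$$f(x)=\max\big\{(4x-1)/3,\ \sqrt{1+x^2}-1\big\},$$
and take $z^1=1$ and $\mu_k\equiv1/4$, without rescaling. Keep all cuts. Then $f(1)=1$, $f^*=0$, and the first scaled cut is $(x-1)/2$.

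Suppose that $x^k=1$ and $z^2,\dots,z^k<0$. For $i\ge2$ we have $g^i\ne0$ and
$$1-\ell_i(0)=2-\sqrt{1-(g^i)^2}>1+(g^i)^2/4\ge1/(2\gamma_i).$$
Hence $\psi_k(x)=(x-1)/2$ near $0$. The objective in (6) has derivative $1/4$ at $0$, so $z^{k+1}<0$. Comparing its values at $z^{k+1}$ and $0$ gives $\sigma_k>1/2$. Thus $f(x^k)-2\sigma_k<f^*$ and the step is null. By induction, the center never moves.

**Example 2.** *The classical method can fail at $\kappa=1$, even at its best trial point.* Take $f(x)=x^2/2$ on $[-1,1]$, extended by its tangent lines, with center $1$ and proximal term $(x-1)^2$. Use the unscaled model $\max_i\ell_i$.

Each new trial point has the form $(z^i+z^j)/2$ or $1-z^i/2$, so all trial points are dyadic rationals in $[1/2,1]$. The classical test with parameter one requires the model to be exact at the trial point. That point would then be the exact proximal point $2/3$, which is not dyadic. Hence every step is null, and $f(z^k)\ge1/8$ for all $k$.

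Beyond $\kappa=1$, pc³pa fails too, by an amount that we can identify.

**Theorem 3.5.** *Let $\kappa>1$ and $G_\kappa=2\sqrt{\kappa(\kappa-1)}$.*

*(a) Every run satisfies $\inf_kf(z^k)-f^*\le G_\kappa D$.*

*(b) If $0<G<G_\kappa$, $f(x)=G|x|$ and $z^1=R>1$, then all steps are null and $f(z^k)-f^*\ge G(R-1)$ for all $k$.*

*For fixed $\kappa$ and $L\ge G_\kappa$, the worst limiting error is therefore $(1+o(1))G_\kappa R$ as $R\to\infty$.*

**Proof.** The number $\eta_k$ increases with $\|g^{k+1}\|$ and vanishes when $\|g^{k+1}\|=G_\kappa$.

(a) Suppose that $f(z^k)-f^*\ge\varepsilon>G_\kappa D$ for all $k$. By Lemma 3.3, $\|g^k\|\ge\varepsilon/D$. So the run is infinite, and both $\eta_k$ and $w_k$ are bounded below by positive constants. Each descent step lowers $f$ by a fixed amount, so eventually all steps are null. Then (10) gives $w_{k+1}\le w_k-\beta\eta_kw_k+2\beta^2$. For a small fixed $\beta$ this forces $w_k\to-\infty$, a contradiction.

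(b) As long as the trial points are positive, all cuts coincide. With center $R$ we get $R-1<z^{k+1}<R$ and $\sigma_k=\gamma_1(f(R)-f(z^{k+1}))>0$. Since $2\kappa\gamma_1>1$, the test fails. The claim follows by induction. $\square$

## 4. Worst-case test functions

Fix an implementation, $\kappa\in(0,1]$, $b\in(0,1/2]$ and an integer $K\ge1$. In this section,
$$s=b^2,\qquad\eta=1-\kappa+s,\qquad\theta=10^{-4}\varrho^{-2}.$$
Write points of $\mathbb R\times\mathbb R^K$ as $(t,y)$, and let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. The trial points are $z^i=(t^i,y^i)$, with $z^1=0$.

At $z^i$ the oracle will return the value $-bt^i$ and a vector $g^i=(-b,q_i)$ of norm at most one. Here $q_i\in\operatorname{span}\{e_1,\dots,e_i\}$ has a nonzero $i$th coordinate. In particular, the $q_i$ are linearly independent, and $y^j\in\operatorname{span}\{e_1,\dots,e_{j-1}\}$.

We call the first $k$ answers *consistent* if
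$$\langle q_i,y^j\rangle\le0=\langle q_j,y^j\rangle\qquad(i,j\le k).\tag{15}$$
In that case $\ell_i(t,y)=-bt+\langle q_i,y\rangle$, and the answers are values and subgradients of the convex function $\max_{i\le k}\ell_i$. Section 2 and Lemma 3.1 then apply to the first $k$ subproblems.

We describe the run through its multipliers. Let $\nu_i^k=\lambda_i^k\gamma_i/\mu_k$ for $i\in I^k$, and $\nu_i^k=0$ otherwise. Define
$$m_k=\sum_i\nu_i^k,\qquad U^k=\sum_{\text{descent steps }l<k}\nu^l,\qquad V^k=U^k+\nu^k.$$
The vectors $U^k$ are componentwise nondecreasing in $k$. Also $U^k=V^l$ if $l$ is the last descent step before $k$, and $U^k=0$ if there is none. By (7),
$$x^k=-\sum_iU_i^kg^i,\qquad z^{k+1}=-\sum_iV_i^kg^i.\tag{16}$$

Put $p_i^k=-\langle q_i,y^{k+1}\rangle=\sum_j\langle q_i,q_j\rangle V_j^k$. For consistent answers, the last condition in (7) becomes
$$p_i^k\ge\gamma_i^{-1}\sigma_k-sm_k\quad(i\in I^k),\qquad\text{with equality for active }i.\tag{17}$$
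We have $(1+\sqrt2)^{-1}\le\mu_km_k\le1/2$, and (9) gives $\sigma_k\ge\mu_ksm_k^2$. Therefore
$$\frac2{5\varrho}\le m_k\le\frac12,\qquad\sigma_k\ge\frac s{6\varrho}.\tag{18}$$
The values at $x^k$ and $z^{k+1}$ differ by $sm_k$. Thus
$$k\text{ is a descent step}\iff2\kappa\sigma_k\le sm_k,\tag{19}$$
and $\sigma_k\le s/(4\kappa)$ at every descent step.

Our goal is to give $K$ consistent answers at distinct trial points such that
$$\sum_iU_i^k\le\frac{32\,s\eta}{\kappa\theta^4}\,k\qquad(k\le K).\tag{20}$$
By (16), this limits the speed at which $t$ grows. Away from the critical case, the usual maximum of coordinates is enough.

**Lemma 4.1.** *If $\eta>\theta$, the choice $q_i=\sqrt{1-s}\,e_i$ achieves this goal.*

**Proof.** We have $p_i^k=(1-s)V_i^k\ge0$, and $\langle q_i,y^j\rangle=0$ for $j\le i$. Hence (15) holds.

The right side of (17) does not depend on $i$, and it is positive because some index is active. So $V_k^k>0$, and $z^{k+1}$ differs from all earlier trial points.

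If $i$ is active at a descent step $k$, then $(1-s)V_i^k\le(1+\sqrt2)s/(4\kappa)$. Hence $U_i^k\le s/\kappa$ for all $i$ and $k$, which implies (20). $\square$

**From here through Lemma 4.5, assume $\eta\le\theta$.** Then $s\le\theta$ and $\kappa\ge1/2$, so $\sigma_k\le s/2$ at descent steps. Set
$$M=\Big\lceil\frac\theta s\Big\rceil,\qquad r=\Big\lceil\frac\eta{\theta^3s}\Big\rceil,\qquad\tau=\frac\theta{\sqrt r},\qquad\xi=25\theta s=\frac s{400\varrho^2}.$$
These choices give
$$\theta\le sM\le2\theta,\qquad\tau\sqrt{\frac\eta M}\le\theta^2s,\qquad\frac\eta{2\theta^4}\le\frac rM\le\frac{r+1}M\le\frac{2\eta}{\theta^4}.\tag{21}$$

Divide the indices into consecutive *periods* of length $M+1+r$, the last of which may be incomplete. Each period has three parts.

1. The first $M$ indices are *flat*, with $q_i=\sqrt\eta\,e_i$. Let $B$ be the set of these indices, and put $u=M^{-1/2}\sum_{i\in B}e_i$.
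2. The next index is *plain*, with $q_j=c_je_j$ and $c_j=\sqrt{1-s}$.
3. The last $r$ indices are *tilted*, with
$$q_j=c_je_j-d_je_{j-1}+\tau u,\qquad d_j=\frac{\tau\langle u,y^j\rangle}{\langle e_{j-1},y^j\rangle},\qquad c_j=\sqrt{1-s-d_j^2-\tau^2}.\tag{22}$$

Plain and tilted indices are called *steep*. The term $\tau u$ pushes later trial points away from the flat cuts of the period. The term $-d_je_{j-1}$ makes the cut exact at $z^j$.

We say that the construction *succeeds up to $k$* if $q_1,\dots,q_k$ are well defined, $0\le d_j\le\theta$ for all tilted $j\le k$, and (15) holds. Then $1/2\le c_j\le1$, and the inner products are as follows.

* **(P1)** A flat vector has squared norm $\eta$. Its inner product is $\tau\sqrt{\eta/M}$ with each tilted vector of its own period, and zero with every other vector.
* **(P2)** A steep vector has squared norm $1-s$. For steep $i<j$, the product $\langle q_i,q_j\rangle$ is a sum of at most two terms. It contains $\tau^2$ if both indices are tilted and in the same period. It contains $-c_id_j\in[-\theta,0]$ if $j=i+1$ and $j$ is tilted.

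The number $\gamma_i^{-1}$ equals $\omega_0=1+\sqrt{1+s+\eta}\in[2,2+\eta]$ for flat indices, and $\omega_1=1+\sqrt2$ for steep indices. So the right side of (17) takes the two values
$$h_k=\omega_0\sigma_k-sm_k\quad\text{(flat)},\qquad H_k=\omega_1\sigma_k-sm_k\quad\text{(steep)}.\tag{23}$$
Since $\omega_1-\omega_0\ge2/5$, relations (18) and (19) show that
$$H_k\ge h_k+\frac s{15\varrho},\qquad\text{and }h_k>0\text{ at every null step}.\tag{24}$$

We first bound the weights from above.

**Lemma 4.2.** *Suppose that the construction succeeds up to $k$.*

*(a) For flat $i$, $U_i^k\le3s/2$. If $k$ is a descent step, then also $V_i^k\le3s/2$ and $h_k\le3\eta s/2$.*

*(b) For steep $j\le k$, $V_j^k\le8s$.*

*(c) For each period with $B\subset\{1,\dots,k\}$, we have $0\le-\tau\langle u,y^{k+1}\rangle\le9\theta^2s$.*

*(d) For steep $j\le k$, $|p_j^k-V_j^k|\le\xi$.*

**Proof.** (a) At a descent step, (19) gives $h_k\le(\omega_0-2\kappa)\sigma_k\le3\eta s/2$. If the flat index $i$ is active there, then $\eta V_i^k\le p_i^k=h_k$ by (P1). The weight $U_i$ changes only at such steps, so (a) follows by induction.

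(b) We first show that $w_l\le3s/2$ for $M\le l\le k$. If a descent step precedes $l$, this follows from Lemma 3.1.

Otherwise $U^1=\dots=U^l=0$. At each iteration $l'\le M$ we then have $p_i^{l'}=\eta\nu_i^{l'}$. Some index is active, so $h_{l'}>0$. By (17), all indices of $I^{l'}$ are active and have equal weights. Thus nothing is deleted, and $h_M=\eta m_M/M\le s/2$. Hence $2\sigma_M\le h_M+sm_M\le s$, and $w_l\le w_M\le s/2$.

Steep indices occur only for $k>M$, and then $H_k\le2\omega_1w_k\le15s/2$. Choose a steep $j$ with the largest $V_j^k$. If $j$ is inactive, then $V_j^k=U_j^k\le8s$ by induction on $k$. If $j$ is active, (P1) and (P2) give
$$(1-s-2\theta)V_j^k\le p_j^k=H_k\le15s/2,$$
so again $V_j^k\le8s$.

(c) With the second sum taken over the tilted indices of the period,
$$-\tau\langle u,y^{k+1}\rangle=\tau\sqrt{\eta/M}\sum_{i\in B}V_i^k+\tau^2\sum_jV_j^k.$$
By (a), $\sum_{i\in B}V_i^k\le3sM/2+m_k\le1$. So the first term is at most $\theta^2s$, by (21). The second is at most $8\theta^2s$, by (b). Both are nonnegative.

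(d) By (P1), (P2), (b) and (c),
$$-8s(s+2\theta)\le p_j^k-V_j^k\le9\theta^2s.\qquad\square$$

Next we bound the steep weights from below. The bound also covers deleted cuts, which is why Step 5 cannot defeat the construction.

**Lemma 4.3.** *If the construction succeeds up to $k$, then $H_k\ge2\xi$, and $V_j^k\ge\xi$ for every steep $j\le k$.*

**Proof.** Assume both claims for all earlier iterations, and suppose that $H_k<2\xi$. By (24), $h_k<0$. Flat indices have $p_i^k\ge0$, so none of them is active. Call an active steep index $j$ *old* if $U_j^k>0$, and *young* otherwise. We show that these two groups cannot carry the total weight $m_k$.

Let $j$ be old, and let $l$ be the last descent step before $k$. Then $j\le l$, and $j\in I^l$ because deleted cuts are not recalled. Thus $p_j^l\ge H_l\ge2\xi>H_k=p_j^k$. Since $V^k=V^l+\nu^k$,
$$0>p_j^k-p_j^l=\sum_i\langle q_j,q_i\rangle\nu_i^k\ge(1-s)\nu_j^k-\theta(\nu_{j-1}^k+\nu_{j+1}^k).$$
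Summing over the old indices gives
$$\sum_{j\text{ old}}\nu_j^k\le\frac{2\theta m_k}{1-s}\le\frac{m_k}2.$$

Let $j$ be young. Then $\nu_j^k=V_j^k\le H_k+\xi<3\xi$, by Lemma 4.2(d). If $j<k$, then $j\in I^{k-1}$ and $V_j^{k-1}\ge\xi$. Since $U_j^k=0$, iteration $k-1$ must have been a null step. By (24),
$$\nu_j^{k-1}=V_j^{k-1}\ge H_{k-1}-\xi\ge\frac s{30\varrho}.$$
As $m_{k-1}\le1/2$, there are at most $1+15\varrho/s\le16\varrho/s$ young indices. Hence
$$\sum_{j\text{ young}}\nu_j^k\le\frac{48\varrho\xi}s=\frac3{25\varrho}<\frac{m_k}2.$$
The two sums add up to $m_k$, a contradiction. Therefore $H_k\ge2\xi$.

For steep $j\in I^k$ we now get $V_j^k\ge p_j^k-\xi\ge\xi$. For a deleted steep $j$, let $l<k$ be the last iteration with $j\in I^l$. By Step 5, $j$ was inactive at $l$. Hence $V_j^k\ge U_j^l=V_j^l\ge\xi$. $\square$

**Lemma 4.4.** *The construction succeeds up to $K$, and $z^1,\dots,z^K$ are distinct.*

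**Proof.** It clearly succeeds up to $1$. Suppose that it succeeds up to $k<K$. Then $p_i^k\ge0$ for all $i\le k$: for flat $i$ by (P1), and for steep $i$ by Lemmas 4.2(d) and 4.3. It remains to check the new vector $q_{k+1}$.

If $k+1$ is flat or plain, then $q_{k+1}$ is orthogonal to $y^1,\dots,y^{k+1}$.

If $k+1$ is tilted, then $k$ is steep and $\langle e_k,y^{k+1}\rangle=-c_kV_k^k\le-\xi/2$. By Lemma 4.2(c),
$$0\le d_{k+1}\le18\theta^2s/\xi\le\theta.$$
So $q_{k+1}$ is well defined, and $\langle q_{k+1},y^{k+1}\rangle=0$ by (22). For $j\le k$ we have $\langle q_{k+1},y^j\rangle=\tau\langle u,y^j\rangle\le0$, because $\langle u,q_i\rangle\ge0$ for every $i$. This completes the induction.

We turn to distinctness. Since $t^{k+1}>0$, the point $z^1$ does not recur. Suppose that $z^{k+1}=z^{j+1}$ with $1\le j<k<K$. By linear independence, $V^k=V^j$, and so $V_k^k=0$. Lemma 4.3 shows that $k$ is flat, and then $h_k\le p_k^k=0$. An active flat index would give $h_k>0$, so every index active at $k$ is steep.

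From $U^k\ge U^j$ we get $\nu^k\le\nu^j$. Thus $m_k\le m_j$, and an index $i$ active at $k$ is also active at $j$. It follows that $H_k=p_i^k=p_i^j=H_j$. By (23), $\sigma_k\le\sigma_j$, and hence $h_j\le h_k\le0$. By (24), $j$ is a descent step. But then $U^k\ge V^j=V^k$, so $\nu^k=0$, contrary to (18). $\square$

The last lemma shows that the flat cuts of a completed period take no part in any later descent step.

**Lemma 4.5.** *Inequality (20) holds.*

**Proof.** Let $k$ be a descent step, and let $i$ be a flat index from a period that ended before $k$. By (P1), Lemma 4.3 and (21),
$$p_i^k\ge r\tau\sqrt{\eta/M}\;\xi=25\theta^2s\sqrt{\eta r/M}\ge\frac{25}{\sqrt2}\,\eta s.$$
This exceeds $h_k$, by Lemma 4.2(a). So $i$ is inactive.

The flat indices of the current period contribute at most $3sM/2\le3\theta\le m_k/2$ to $m_k$. Thus the steep indices carry at least half of $m_k$ at every descent step.

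Each period begins with its flat indices, so at most $(r+1)k/M$ of the first $k$ indices are steep. By Lemma 4.2(b) and (21), for every $k\le K$,
$$\sum_iU_i^k\le2\sum_{j\text{ steep}}U_j^k\le16s\,\frac{r+1}M\,k\le\frac{32\,s\eta}{\theta^4}\,k.\qquad\square$$

We now obtain the principal result.

**Theorem 4.6.** *Let $0<\kappa\le1$, $R\ge1$ and $0<\varepsilon\le R/4$. Let $K$ be a positive integer with*
$$K\le\frac{10^{-20}}{\varrho^8}\cdot\frac{\kappa R^4}{\varepsilon^3(1-\kappa+\varepsilon^2/R^2)}.$$
*For every implementation of pc³pa with $\mu_k\in[1,\varrho]$, there are a $1$-Lipschitz convex polyhedral function on $\mathbb R^{K+1}$ and an oracle for it such that a minimizer lies within distance $R$ of $z^1=0$, and none of $z^1,\dots,z^K$ is an $\varepsilon$-solution.*

**Proof.** Take $b=2\varepsilon/R$, so that $\eta\le4(1-\kappa+\varepsilon^2/R^2)$. Lemma 4.1, or Lemmas 4.4 and 4.5, provide $K$ consistent answers at distinct points satisfying (20). For $k<K$, (16) and (20) give
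$$t^{k+1}=b\Big(\sum_iU_i^k+m_k\Big)\le\frac{32b^3\eta K}{\kappa\theta^4}+\frac b2\le\frac{1024}{10^4}R+\frac14\le\frac R2.$$

Define
$$f(t,y)=\max\Big\{-bR,\ -bt+\max_{i\le K}\langle q_i,y\rangle\Big\}.$$
This function is convex and $1$-Lipschitz, and it attains its minimum $f^*=-bR$ at $(R,0)$. By (15) and $t^k\le R/2$, for every $k\le K$,
$$f(z^k)=-bt^k\ge f^*+\varepsilon,\qquad g^k\in\partial f(z^k).$$
Let the oracle return $g^k$ at $z^k$ and any subgradient elsewhere. This is well defined because the points are distinct. The implementation is deterministic, so it reproduces the constructed run on this instance. $\square$

**Corollary 4.7.** *Let $0<\kappa_0\le\kappa\le1$ and $L\ge1$. Let $0<\mu_{\min}\le\mu_{\max}$, $\mu_{\min}R\ge1$ and $0<\varepsilon\le R/4$. For every implementation, the number of oracle calls until a trial point is an $\varepsilon$-solution has order (2), in the worst case over all instances of (1) in all dimensions. The constants depend only on $\kappa_0$, $L$ and $\mu_{\max}/\mu_{\min}$.*

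**Proof.** Rescale as in Remark 2, so that $R\ge1$. The lower bound is Theorem 4.6. Since $R\le D\le(2+L/(2\kappa_0))R$, Theorem 3.4(a) gives the upper bound. Undoing the scaling produces the factor $\mu_{\min}$. $\square$

## 5. Conclusions

For Lipschitz convex functions in unrestricted dimension, with a fixed interval of proximity parameters, the worst-case behavior of pc³pa is as follows.

| Descent parameter | Calls until the best trial point is an $\varepsilon$-solution |
|---|---|
| fixed $\kappa\in(0,1)$ | $\Theta(\varepsilon^{-3})$ |
| $\kappa=1-\varepsilon^p$, $p>0$ | $\Theta(\varepsilon^{-3-\min\{p,2\}})$ |
| $\kappa=1$ | $\Theta(\varepsilon^{-5})$ |
| fixed $\kappa>1$ | infinite for small $\varepsilon$ |

Compared with [11], the exponent $3$ cannot be lowered by any deterministic choices in Steps 4 and 5. The factor $(1-\kappa)^{-2}$ can be replaced by $(1-\kappa+\varepsilon^2/R^2)^{-1}$, and by nothing of smaller order. The range of $\kappa$ extends to the endpoint $1$, provided that the best trial point is returned, and no further. Convergence at this endpoint distinguishes pc³pa from the classical proximal bundle method.

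The lower bound uses a dimension that grows with the number of iterations, and we have not optimized its very small constant. The sharp dependence on $L$ and $\mu_{\max}/\mu_{\min}$, and the complexity at $\kappa=1$ in a fixed dimension, are not determined here.
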